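\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage[hypertexnames=false,colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\trans}{^\top}
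\newcommand{\tbY}{\widetilde{\Y}}
\newcommand{\tR}{\widetilde{\R}}
\newcommand{\tl}{\widetilde{l}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dto}{\stackrel{d}{\to}}
\newcommand{\pto}{\stackrel{P}{\to}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{A short proof of the phase transition of Schott's statistic for high-dimensional heavy-tailed data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Schott's statistic is the sum of the squared entries of a sample correlation matrix. \citet{chen2026} proved that it is asymptotically normal for regularly varying populations of every index $\alpha>0$, with a variance that changes form at $\alpha=3$. We give a short proof of their theorem in its symmetric, centralized and studentized versions. Normality follows by isolating a single sample correlation in the derivative of the characteristic function, and the estimates needed for this come from one identity for symmetric polynomials. The proof uses no martingales and no moments of self-normalized variables of order above four. It also removes the growth condition on the dimension for $3<\alpha\le5$, without assuming that the population is symmetric.
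\end{abstract}

\noindent\textbf{Keywords:} Central limit theorem, Degenerate U-statistic, Heavy-tailed data, Schott's statistic, Stein--Tikhomirov method

\medskip
\noindent\textbf{Mathematics Subject Classification:} 62H10, 60F05

\section{Introduction}
Let $\Z_1,\ldots,\Z_n\in\mR^p$ be a random sample from a population whose coordinates are independent and identically distributed (i.i.d.) copies of a random variable $X$. Write $\X_1,\ldots,\X_p\in\mR^n$ for the columns of the $n\times p$ data matrix. The sample correlation matrix and Schott's statistic are
\begin{align*}
\R=\left(\frac{\X_i\trans\X_j}{\|\X_i\|\,\|\X_j\|}\right)_{p\times p},\qquad T=\tr(\R^2).
\end{align*}
\citet{schott2005} introduced this statistic to test independence of the coordinates. For Gaussian data with $p/n\to y\in(0,\infty)$ he showed that
\begin{align}\label{eq:schott}
\frac{n}{2p}\left(T-p-\frac{p(p-1)}{n}\right)\dto N(0,1).
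\end{align}

In the same proportional regime, \eqref{eq:schott} was extended to populations with a finite fourth moment by \citet{gao2017}, and to those with $x^3P(|X|>x)\to0$ by \citet{li2024}. Heavier tails call for a different normalization. Symmetric regularly varying populations of index $\alpha<2$ were treated by \citet{jiang2025}, in the equivalent language of Bingham's test. \citet{chen2026} covered every $\alpha>0$, allowed asymmetric populations by centralizing the data, and gave a consistent estimator of the variance. For symmetric populations, \citet{heiny2026} also obtained a central limit theorem (CLT). They showed that no growth condition on $p$ is needed when $\alpha>3$, and they found a non-Gaussian limit at the critical growth rate when $\alpha\in(0,3)\setminus\{2\}$.

The CLTs of \citet{chen2026} and \citet{heiny2026} both come from the martingale CLT. Its conditions are checked through fourth moments of the martingale differences, which involve mixed moments of order eight of the self-normalized data. For centralized data the odd mixed moments no longer vanish, and \citet{chen2026} carry out a second, longer set of expansions. The purpose of this note is to prove their results without these computations.

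Our argument has three parts. As in the earlier work, the statistic is viewed as a degenerate U-statistic of i.i.d.\ unit vectors. First, the tail of $X$ is used to evaluate a single fourth moment. We do this by the Laplace transform calculation of \citet{albrecher2007}, also used by \citet{chen2026}, and pass to centralized data by Minkowski's inequality. Second, the fourth moment of a linear form in one of the unit vectors is a symmetric polynomial with only two free coefficients. This gives the variance and the operator norm of the kernel. Third, we show that the characteristic function nearly solves $\chi'(t)=-t\chi(t)$. Once the term of a pair $\{1,2\}$ is set aside, the first and second vectors enter through two separate factors, and the resulting bilinear form is bounded by the operator norm.

The differential equation is the device of \citet{stein1972} and \citet{tikhomirov1980}. Removing the terms that depend on a given summand is standard in Stein's method; see \citet{barbour1989}. That a spectral condition and a Lindeberg-type condition make a degenerate U-statistic normal goes back to \citet{hall1984} and \citet{dejong1987}. We prove the version needed here directly. What this note adds is the following.
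\begin{enumerate}
\item One short argument gives Theorems 2.3, 2.5 and 2.6 of \citet{chen2026}, including the boundary cases $\alpha=2$ and $\alpha=3$.
\item Their six growth conditions are replaced by one alternative. Either the variance of the statistic diverges, and we use that correlations are bounded by one. Or the variance is asymptotically that of Gaussian data, and we use the classical CLT for one correlation.
\item No growth condition remains for $\alpha>3$. For symmetric, uncentralized data this is due to \citet{heiny2026}. We obtain it for the centralized and studentized statistics of general populations as well.
\end{enumerate}

Throughout, $\|\x\|$ is the Euclidean norm, $Q(\x)=\sum_kx_k^4$, and $\one_n$ is the vector of ones. We write $u_n\sim v_n$ when $u_n/v_n\to1$. Limits are taken as $n\to\infty$ with $p=p_n\to\infty$.

\section{Main results}\label{sec:main}

\begin{assumption}\label{ass}
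The entries of $\X_i=(X_{i1},\ldots,X_{in})\trans$, $1\le i\le p$, are i.i.d.\ copies of $X$, where
\begin{align*}
P(|X|>x)=x^{-\alpha}l(x),\qquad x>0,
\end{align*}
for some $\alpha>0$ and a slowly varying function $l$. If $\alpha\ge2$ then $\E X=0$, and if $\E X^2<\infty$ then $\E X^2=1$.
\end{assumption}

The last sentence is a normalization, which \citet{chen2026} also make in their appendix. It costs no generality: correlations are scale invariant, a symmetric integrable variable has mean zero, and centralized correlations are shift invariant. A shift changes $l$ only by a factor $1+o(1)$.

For $\alpha=2$, let $\tl(x)=\int_0^xl(t)t^{-1}dt$ and choose $a_n$ with $2na_n^{-1}\tl(\sqrt{a_n})\to1$. Put
\begin{align}\label{eq:m}
m_n=\begin{cases}
1-\alpha/2,&\alpha<2,\\
l(\sqrt{a_n})\big/\big(2\tl(\sqrt{a_n})\big),&\alpha=2,\\
\frac{\alpha}{2}\Gamma(\frac{\alpha}{2})\Gamma(2-\frac{\alpha}{2})\,n^{1-\alpha/2}\,l(\sqrt n),&2<\alpha\le3,\\
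0,&\alpha>3,
\end{cases}
\end{align}
and
\begin{align*}
V_n(\alpha)=\begin{cases}
2p^2m_n^2/n,&\alpha<3,\\
2p^2m_n^2/n+4p^2/n^2,&\alpha\ge3.
\end{cases}
\end{align*}
This is the variance in equation (8) of \citet{chen2026}. When $\alpha<3$ we have $nm_n^2\to\infty$; for $\alpha=2$ this holds because slow variation gives $a_n=n^{1+o(1)}$ and $m_n=n^{o(1)}$. Hence, for every $\alpha$,
\begin{align}\label{eq:V}
V_n(\alpha)\sim\frac{2p^2}{n}\left(m_n^2+\frac2n\right).
\end{align}
Our only condition on the dimension is
\begin{align}\label{eq:cond}
\min\left\{\frac1{V_n(\alpha)},\ nm_n^2\right\}\to0.
\end{align}

\begin{remark}[Ratio condition]
Condition \eqref{eq:cond} follows from the hypotheses of \citet{chen2026}.
\begin{itemize}
\item For $\alpha<3$ they assume that
\begin{align*}
\frac{n}{p^2},\qquad \frac{n\,\tl^{\,2}(\sqrt{a_n})}{p^2\,l^2(\sqrt{a_n})}\qquad\text{or}\qquad\frac{n^{\alpha-1}}{p^2\,l^2(\sqrt n)}
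\end{align*}
tends to zero, according as $\alpha<2$, or $\alpha=2$ with $\E X^2=\infty$, or $\E X^2<\infty$. In each case this says that $V_n(\alpha)\to\infty$. (If $\alpha=2$ and $\E X^2=1$, then $2\tl(x)\to1$ and $a_n\sim n$.)
\item For $\alpha=3$ they assume $\varepsilon_n=nl_n/\{p(l_n^2+2)\}\to0$, where $l_n=l(\sqrt n)$. Here $nm_n^2=(3\pi l_n/4)^2$. For any $c>0$, either $l_n<c$ or $V_n(3)^{-1/2}\le n/(pl_n)\le(1+2c^{-2})\varepsilon_n$. So \eqref{eq:cond} holds.
\item For $\alpha>3$, condition \eqref{eq:cond} always holds, whereas they require $n^{5-\alpha}l^2(\sqrt n)/p^2\to0$ when $\alpha\le5$.
\end{itemize}
Some such condition is needed. For symmetric $X$ and $\alpha\in(0,3)\setminus\{2\}$, the limit is not normal when $V_n(\alpha)$ tends to a positive constant \citep{heiny2026}.
\end{remark}

With $\bar X_i=n^{-1}\sum_kX_{ik}$, the self-normalized columns and their centralized versions are
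\begin{align*}
\Y_i=\frac{\X_i}{\|\X_i\|},\qquad \tbY_i=\frac{\X_i-\bar X_i\one_n}{\|\X_i-\bar X_i\one_n\|}.
\end{align*}
If $X$ has atoms, a denominator may vanish. Each theorem is then understood conditionally on its statistic being defined. Under this conditioning the columns remain i.i.d., and they keep their invariance under permutations and, for symmetric $X$, under sign changes. For one column the excluded event has probability at most $\rho^{n-1}$, where $\rho<1$ is the largest mass of an atom.

\subsection{Symmetric distribution case}
For a symmetric population we use $\R=(\Y_i\trans\Y_j)_{p\times p}$ itself.

\begin{theorem}\label{thm:sym}
Let Assumption \ref{ass} and \eqref{eq:cond} hold, and let $X$ be symmetric. Then
\begin{align*}
\frac{\tr(\R^2)-p-p(p-1)/n}{\sqrt{V_n(\alpha)}}\dto N(0,1).
\end{align*}
\end{theorem}

The phase transition can be read from \eqref{eq:V}: the term $m_n^2$ dominates when $\alpha<3$, and the term $2/n$ dominates when $\alpha>3$.

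\subsection{General distributions and centralized data}
For Pearson's matrix $\tR=(\tbY_i\trans\tbY_j)_{p\times p}$, neither symmetry nor any balance between the two tails is required.

\begin{theorem}\label{thm:cen}
Let Assumption \ref{ass} and \eqref{eq:cond} hold. Then
\begin{align*}
\frac{\tr(\tR^2)-p-p(p-1)/(n-1)}{\sqrt{V_n(\alpha)}}\dto N(0,1).
\end{align*}
\end{theorem}

\subsection{Estimation of the asymptotic variance}
The variance estimator proposed by \citet{chen2026} is
\begin{align*}
\widehat V=\frac2n\left(\sum_{i=1}^pQ(\tbY_i)\right)^2+\frac{4p^2}{n^2}.
\end{align*}

\begin{theorem}\label{thm:stu}
Let Assumption \ref{ass} and \eqref{eq:cond} hold. Then $\widehat V/V_n(\alpha)\pto1$ and
\begin{align}\label{eq:stu}
\frac{\tr(\tR^2)-p-p(p-1)/(n-1)}{\sqrt{\widehat V}}\dto N(0,1).
\end{align}
\end{theorem}

\section{Application}
Comparing the left side of \eqref{eq:stu} with a normal quantile gives a test of independence that does not involve $\alpha$ or $l$. Simulations of its size are reported by \citet{chen2026}. Our proof shows that when $p$ is much larger than $n$, the test needs no assumption on the tails.

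\begin{corollary}\label{cor}
For each $n$, let $\X_1,\ldots,\X_p$ be i.i.d.\ random vectors in $\mR^n$ whose coordinates are exchangeable and almost surely not all equal. If $p/n\to\infty$, then \eqref{eq:stu} holds.
\end{corollary}

For example, the columns may be the mid-ranks of i.i.d.\ data from any nondegenerate distribution, conditioned as in Section \ref{sec:main}. Then $\tR$ is Spearman's correlation matrix with ties.

\section*{Appendix}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thesection}{A\arabic{section}}

The three propositions in Sections \ref{app:moment} and \ref{app:clt} are proved independently of one another. Section \ref{app:proofs} combines them.

\section{Asymptotic results for self-normalized variables}\label{app:moment}
We use the classical theorems of Karamata and Potter in the following form.

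\begin{lemma}[\citealt{bingham1989}, Sections 1.5 and 1.7]\label{lem:rv}
\leavevmode
\begin{itemize}
\item[(i)] Let $f\ge0$ be locally bounded on $[0,\infty)$ and regularly varying at infinity with index $r$. If $r>-1$, then $\int_0^xf\sim xf(x)/(1+r)$. If $r\le-1$, then $\int_0^xf$ is slowly varying.
\item[(ii)] If $\nu$ is a measure on $[0,\infty)$ and $\nu[0,x]$ is regularly varying at infinity with index $r\ge0$, then $\int e^{-sx}\nu(dx)\sim\Gamma(1+r)\,\nu[0,1/s]$ as $s\downarrow0$.
\item[(iii)] If $f$ is regularly varying at zero with index $r>0$, there is $s_0>0$ such that
\begin{align*}
\tfrac12\min(t^{r/2},t^{2r})\le f(ts)/f(s)\le2\max(t^{r/2},t^{2r})\qquad\text{whenever } s,\,ts\in(0,s_0].
\end{align*}
\end{itemize}
\end{lemma}

\begin{proposition}\label{prop:mu}
Under Assumption \ref{ass}, both $\E Q(\Y_1)$ and $\E Q(\tbY_1)$ equal $m_n+o(m_n+n^{-1/2})$.
\end{proposition}

\begin{proof}
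We drop the column index. In this proof we do not condition, and we set an undefined vector equal to zero. This changes the two expectations by factors $1+o(1)$. Let $\kappa=\frac12\E\min(X^2,1)$ and $B=\{\|\X\|^2<\kappa n\}$. Chebyshev's inequality for $\sum_k\min(X_k^2,1)$ gives $P(B)=O(1/n)$.

\emph{Uncentralized data.} If $\alpha>3$, choose $3<q<\min(\alpha,4)$. Since $Q(\Y)\le\sum_k|Y_k|^q\le1$,
\begin{align*}
\E Q(\Y)\le P(B)+n(\kappa n)^{-q/2}\E|X|^q=o(n^{-1/2}).
\end{align*}
Now let $\alpha\le3$. Put $\gamma=\alpha/2$, $\bar F(x)=P(X^2>x)$, $\varphi(s)=\E e^{-sX^2}$ and $\psi(s)=s^2\E X^4e^{-sX^2}$. The formula $x^{-2}=\int_0^\infty se^{-sx}ds$ gives
\begin{align}\label{eq:laplace}
\E Q(\Y)=n\int_0^\infty\psi(s)\varphi(s)^{n-1}\frac{ds}{s}.
\end{align}
We have $\E(X^4;X^2\le x)=\int_0^x2u\bar F(u)du-x^2\bar F(x)$ and $1-\varphi(s)=s\int_0^\infty e^{-sx}\bar F(x)dx$. So Lemma \ref{lem:rv}(i) and (ii) yield, as $s\downarrow0$,
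\begin{align*}
\psi(s)\sim\gamma\Gamma(2-\gamma)\bar F(1/s),\qquad
1-\varphi(s)\sim\begin{cases}
\Gamma(1-\gamma)\bar F(1/s),&\alpha<2,\\
2s\,\tl(s^{-1/2}),&\alpha=2,\\
s,&\alpha>2.
\end{cases}
\end{align*}
These functions are regularly varying at zero with indices $\gamma$ and $\theta=\min(\gamma,1)$. Choose $b_n\to\infty$ with $n\{1-\varphi(1/b_n)\}\to1$, taking $b_n=a_n$ if $\alpha=2$ and $b_n=n$ if $\alpha>2$. Let $s_0$ serve both functions in Lemma \ref{lem:rv}(iii).

Since $\int_0^\infty\psi(s)ds/s\le1$, the range $s>s_0$ contributes at most $n\varphi(s_0)^{n-1}=o(n^{-1/2})$ to \eqref{eq:laplace}. With $s=t/b_n$, the remaining part is
\begin{align*}
n\psi(1/b_n)\int_0^{s_0b_n}\frac{\psi(t/b_n)}{t\,\psi(1/b_n)}\,\varphi(t/b_n)^{n-1}dt.
\end{align*}
The integrand tends to $t^{\gamma-1}\exp(-t^\theta)$. For large $n$, Lemma \ref{lem:rv}(iii) bounds it by $2t^{\gamma/2-1}$ when $t\le1$ and by $2t^{2\gamma-1}\exp(-t^{\theta/2}/4)$ when $t\ge1$. By dominated convergence this part is asymptotic to
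\begin{align*}
\frac{\gamma}{\theta}\,\Gamma(2-\gamma)\,\Gamma(\gamma/\theta)\,n\bar F(b_n)\sim m_n.
\end{align*}
The last step uses $n\bar F(b_n)\to1/\Gamma(1-\gamma)$ for $\alpha<2$, and $n\bar F(b_n)=nb_n^{-\gamma}l(\sqrt{b_n})$ for $\alpha\ge2$.

\emph{Centralized data.} Let $\delta=(\one_n\trans\Y)^2/n\in[0,1]$. If $\X$ is not constant, then $\Y\trans\tbY=\sqrt{1-\delta}$, and so $\|\Y-\tbY\|^2\le2\delta$. This inequality also holds for constant $\X$. Since $Q(\x)\le\|\x\|^4$, Minkowski's inequality gives
\begin{align*}
\left|\{\E Q(\tbY)\}^{1/4}-\{\E Q(\Y)\}^{1/4}\right|^4\le\E Q(\tbY-\Y)\le4\E\delta^2.
\end{align*}
It therefore suffices to prove that $\E\delta^2=o(m_n+n^{-1/2})$.

If $\alpha<2$, then $m_n$ is a positive constant and $\|\X\|^2/n\to\infty$ in probability. For every $K>0$, the Cauchy--Schwarz inequality applied to the entries with $|X_k|>K$ gives, when $\X\ne\mathbf0$,
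\begin{align*}
\sqrt\delta\le\frac{K\sqrt n}{\|\X\|}+\left(\frac{\#\{k:|X_k|>K\}}{n}\right)^{1/2}\pto P(|X|>K)^{1/2}.
\end{align*}
Hence $\delta\pto0$ and $\E\delta^2\to0$.

If $\alpha\ge2$, then $\E X=0$. The inequality of \citet{vonbahr1965} states that $\E|\sum_kX_k|^q\le2\sum_k\E|X_k|^q$ for independent centered variables and $1\le q\le2$. Outside $B$ we have $\delta\le\bar X^2/\kappa$. Taking $q=7/4$, we obtain
\[
\E\delta^2\le\E\delta^{7/8}\le P(B)+\kappa^{-7/8}\E|\bar X|^{7/4}=O(n^{-3/4}).\qedhere
\]
\end{proof}

From here on the symmetric and centralized cases are handled together. Let $\bU,\bU_1,\bU_2,\ldots$ be i.i.d.\ unit vectors in $\mR^n$ with exchangeable coordinates, of one of two types.
\begin{itemize}
\item[(S)] The law of $\bU$ is invariant under a sign change of any coordinate. Put $\bP=\bI_n$ and $d=n$.
\item[(C)] $\one_n\trans\bU=0$. Put $\bP=\bI_n-\one_n\one_n\trans/n$ and $d=n-1$.
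\end{itemize}
For unit vectors $\x,\y$ in the range of $\bP$, let $h(\x,\y)=(\x\trans\y)^2-1/d$, and define
\begin{align}\label{eq:objects}
\sigma^2=\E h(\bU_1,\bU_2)^2,\qquad G(\x,\y)=\E h(\x,\bU)h(\y,\bU),\qquad Hf(\x)=\E h(\x,\bU)f(\bU).
\end{align}
We write $\|H\|$ for the operator norm of $H$ on the complex $L^2$ space of the law of $\bU$. Finally, let $\mu=\E Q(\bU)$, so that $1/n\le\mu\le1$.

\begin{proposition}\label{prop:kernel}
For both types, $\E h(\x,\bU)=0$ for every $\x$, and
\begin{align*}
\sigma^2\sim\frac{\mu^2}{n}+\frac2{n^2},\qquad\sup_{\x}G(\x,\x)=o(\sigma),\qquad\|H\|=o(\sigma).
\end{align*}
\end{proposition}

\begin{proof}
By exchangeability, $\E\bU\bU\trans$ is a combination of $\bI_n$ and $\one_n\one_n\trans$ with trace one. It is diagonal for type (S) and annihilates $\one_n$ for type (C). Hence it equals $\bP/d$, and $\E h(\x,\bU)=0$.

The function $\x\mapsto\E(\x\trans\bU)^4$ on $\mR^n$ is a symmetric homogeneous polynomial of degree four. It is therefore a linear combination of $s_4$, $s_2^2$, $s_1s_3$, $s_1^2s_2$ and $s_1^4$, where $s_r=\sum_kx_k^r$. For type (S) it is even in each variable, so only $s_4$ and $s_2^2$ are needed. For type (C), $s_1$ vanishes on the range of $\bP$. In both cases there are numbers $c_1,c_2$ such that
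\begin{align}\label{eq:quartic}
\E(\x\trans\bU)^4=c_1Q(\x)+3c_2\|\x\|^4\qquad\text{whenever }\bP\x=\x.
\end{align}
Apply this to $\x+t\y$, for unit vectors $\x,\y$ in the range of $\bP$, and compare the coefficients of $t^2$:
\begin{align*}
\E(\x\trans\bU)^2(\y\trans\bU)^2=c_1\sum_kx_k^2y_k^2+c_2+2c_2(\x\trans\y)^2.
\end{align*}
Averaging $\y$ over the law of $\bU$ gives
\begin{align}\label{eq:trace}
d^{-2}=c_1/n+c_2+2c_2/d.
\end{align}
The difference of the last two identities is
\begin{align}\label{eq:G}
G(\x,\y)=c_1\Big(\sum_kx_k^2y_k^2-\frac1n\Big)+2c_2h(\x,\y).
\end{align}
(\citet{chen2026} reach an equivalent formula by expanding quadratic forms.)

By \eqref{eq:trace}, $c_2=n^{-2}+O(n^{-3}+|c_1|/n)$. Take $\x$ in \eqref{eq:quartic} to be the first column of $\bP$. Then $\x\trans\bU$ is the first coordinate of $\bU$, $Q(\x)=1+O(1/n)$ and $\|\x\|\le1$. Thus $\mu/n=\{1+O(1/n)\}c_1+O(n^{-2})$. As $1/n\le\mu\le1$, we conclude that
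\begin{align*}
c_1=\mu/n+O(n^{-2})=O(\mu/n),\qquad c_2=n^{-2}+O(\mu/n^2).
\end{align*}
The three estimates now follow from \eqref{eq:G}. First,
\begin{align*}
\sigma^2=\E G(\bU,\bU)=c_1\Big(\mu-\frac1n\Big)+2c_2\Big(1-\frac1d\Big)=\frac{\mu^2}{n}+\frac2{n^2}+O\Big(\frac{\mu}{n^2}\Big),
\end{align*}
and the error is negligible because $\mu/n^2\le n^{-1/2}(\mu^2/n+2/n^2)$. Second, $G(\x,\x)=O(\mu/n)=O(\sigma/\sqrt n)$ uniformly in $\x$. Third, a nonnegative variable with mean $m$ has mean absolute deviation at most $2m$, so
\begin{align*}
\sup_{\x}\E|G(\x,\bU)|\le\frac{2|c_1|}{n}+\frac{4|c_2|}{d}=O\Big(\frac{\mu}{n^2}\Big)=o(\sigma^2).
\end{align*}
This supremum bounds $\|H\|^2$ by Schur's test: since $G$ is symmetric,
\[
\E|Hf(\bU)|^2=\E\big[G(\bU_1,\bU_2)f(\bU_1)\overline{f(\bU_2)}\big]\le\E\big[|G(\bU_1,\bU_2)|\,|f(\bU_1)|^2\big].\qedhere
\]
\end{proof}

\section{Asymptotic normality of degenerate U-statistics}\label{app:clt}
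In this section $\bU,\bU_1,\ldots,\bU_p$ are arbitrary i.i.d.\ random elements, and $h$ is any real symmetric kernel with $|h|\le1$ and $\E h(\x,\bU)=0$ for every $\x$. Both the law and the kernel may depend on $n$. We keep the notation \eqref{eq:objects}, assume $\sigma>0$, and put
\begin{align*}
N=\binom p2,\qquad\xi_{ij}=\frac{h(\bU_i,\bU_j)}{\sigma},\qquad W=\frac1{\sqrt N}\sum_{i<j}\xi_{ij}.
\end{align*}

\begin{proposition}\label{prop:clt}
Suppose that $p\to\infty$, that $\|H\|=o(\sigma)$, and that one of the following holds:
\begin{itemize}
\item[(a)] $p\sigma\to\infty$ and $\sup_{\x}G(\x,\x)=O(\sigma)$;
\item[(b)] the variables $\xi_{12}^2$, indexed by $n$, are uniformly integrable.
\end{itemize}
Then $W\dto N(0,1)$.
\end{proposition}

\begin{proof}
Write $W=W_0+A_1+A_2+D$, where
\begin{align*}
D=\frac{\xi_{12}}{\sqrt N},\qquad A_i=\frac1{\sqrt N}\sum_{j=3}^p\xi_{ij}\quad(i=1,2),
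\end{align*}
and $W_0$ depends only on $\bU_3,\ldots,\bU_p$. Let $\Delta=|A_1|+|A_2|+|D|$. Given $\bU_1$ and $\bU_2$, the summands of $A_i$ are independent and centered. Hence
\begin{align*}
\E(A_i^2\mid\bU_1,\bU_2)\le\frac{2G(\bU_i,\bU_i)}{p\sigma^2},\qquad\E A_i^2\le\frac2p,
\end{align*}
and $\E\Delta\to0$. We claim that
\begin{align}\label{eq:small}
\E\big[(1+\xi_{12}^2)\min(1,\Delta)\big]\to0.
\end{align}
Under (b) this follows from $\Delta\pto0$. Under (a) it follows from $\E\xi_{12}^2=1$, because $\E(\Delta\mid\bU_1,\bU_2)$ is bounded by a nonrandom quantity of order $(p\sigma)^{-1/2}+(p\sigma)^{-1}$.

Let $\chi(t)=\E e^{\ii tW}$. By symmetry, $\chi'(t)=\ii\sqrt N\,\E(\xi_{12}e^{\ii tW})$. Substituting
\begin{align*}
e^{\ii tW}=e^{\ii t(W-D)}+\ii tD\int_0^1e^{\ii t(W-uD)}du
\end{align*}
gives
\begin{align}\label{eq:ode}
\chi'(t)=\ii\sqrt N\,\E\big(e^{\ii tW_0}\,\xi_{12}\,e^{\ii tA_1}e^{\ii tA_2}\big)-t\int_0^1\E\big(\xi_{12}^2e^{\ii t(W-uD)}\big)du.
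\end{align}

In the first term, condition on $\bU_3,\ldots,\bU_p$. Then $W_0$ is fixed, and $e^{\ii tA_i}=1+f(\bU_i)$ for $i=1,2$ with the same function $f$, where $|f(\bU_i)|\le|tA_i|$. Since $h$ has mean zero in each argument, only $\xi_{12}f(\bU_1)f(\bU_2)$ contributes. Its conditional mean has modulus at most $\sigma^{-1}\|H\|\,\|f\|_{L^2}^2$. So the first term of \eqref{eq:ode} has modulus at most
\begin{align*}
\sqrt N\,\frac{\|H\|}{\sigma}\,t^2\,\E A_1^2\le2t^2\frac{\|H\|}{\sigma}.
\end{align*}

For the second term, note that $W-uD$ and $W$ both lie within $\Delta$ of $W_0$, and that $\E(\xi_{12}^2e^{\ii tW_0})=\E e^{\ii tW_0}$ by independence. Altogether,
\begin{align*}
|\chi'(t)+t\chi(t)|\le2t^2\frac{\|H\|}{\sigma}+|t|\,\E\big[(1+\xi_{12}^2)\min(2,|t|\Delta)\big].
\end{align*}
By \eqref{eq:small}, the derivative of $e^{t^2/2}\chi(t)$ therefore tends to zero uniformly on bounded intervals. Since $\chi(0)=1$, we get $\chi(t)\to e^{-t^2/2}$ for every $t$.
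\end{proof}

\section{Proofs for symmetric and general distributions}\label{app:proofs}

\begin{proof}[Proof of Theorems \ref{thm:sym} and \ref{thm:cen}]
Take $\bU_i=\Y_i$, of type (S), for Theorem \ref{thm:sym}, and $\bU_i=\tbY_i$, of type (C), for Theorem \ref{thm:cen}. In either theorem the numerator equals
\begin{align}\label{eq:num}
\sum_{i\ne j}h(\bU_i,\bU_j)=\sqrt{2p(p-1)}\,\sigma W.
\end{align}
Propositions \ref{prop:mu} and \ref{prop:kernel}, together with \eqref{eq:V}, give $\|H\|=o(\sigma)$ and
\begin{align}\label{eq:var}
2p^2\sigma^2\sim\frac{2p^2}{n}\Big(\mu^2+\frac2n\Big)\sim V_n(\alpha).
\end{align}
It remains to show that $W\dto N(0,1)$. By \eqref{eq:cond}, every subsequence has a further subsequence along which $V_n(\alpha)\to\infty$ or $nm_n^2\to0$. It is enough to treat these two cases.

\emph{Case 1: $V_n(\alpha)\to\infty$.} Then $p\sigma\to\infty$ by \eqref{eq:var}. With Proposition \ref{prop:kernel}, this gives condition (a) of Proposition \ref{prop:clt}.

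\emph{Case 2: $nm_n^2\to0$.} Then $\alpha\ge3$, so $\E X=0$ and $\E X^2=1$. Also $\mu=o(n^{-1/2})$ and $n\sigma\to\sqrt2$. With or without centralization, the law of large numbers and the classical CLT give
\begin{align*}
\sqrt n\,\bU_1\trans\bU_2=\frac1{\sqrt n}\sum_{k=1}^nX_{1k}X_{2k}+o_P(1)\dto\zeta,
\end{align*}
where $\zeta$ is standard normal. Hence $\xi_{12}^2\dto(\zeta^2-1)^2/2$, and both sides have mean one. Nonnegative variables that converge in distribution, and whose means converge to the finite mean of the limit, are uniformly integrable \citep[Theorem 3.6]{billingsley1999}. So condition (b) of Proposition \ref{prop:clt} holds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stu}]
Let $\widehat\mu=p^{-1}\sum_iQ(\tbY_i)$ and $\tau=(\mu^2+2/n)^{1/2}\sim\sqrt n\,\sigma$. Then $\widehat V=(2p^2/n)(\widehat\mu^2+2/n)$. By \eqref{eq:var} and Theorem \ref{thm:cen}, it suffices to show that $(\widehat\mu-\mu)/\tau\pto0$ in each of the two cases above. In Case 1, the bound $0\le Q(\tbY_i)\le1$ gives
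\begin{align*}
\frac{\E(\widehat\mu-\mu)^2}{\tau^2}\le\frac{\mu}{p\tau^2}\le\frac1{p\tau}\to0.
\end{align*}
In Case 2, $\E|\widehat\mu-\mu|\le2\mu=o(n^{-1/2})=o(\tau)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The vectors $\tbY_i$ are of type (C). By Proposition \ref{prop:kernel}, $\sigma\ge1/n$ for large $n$, so $p\sigma\to\infty$. Case 1 of the two preceding proofs needs nothing more to give $W\dto N(0,1)$ and $\widehat V/(2p^2\sigma^2)\pto1$. Now \eqref{eq:stu} follows from \eqref{eq:num}.
\end{proof}

\end{document}
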